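# Deconvolving Posteriors: A Faster Rate and the Exact Gaussian Minimax Risk for the Density of a Change-Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ regressions breaks once, at a date drawn from an unknown density. Carrasco and Peltier (2024) deconvolve the least-squares dates. For a twice differentiable density, they obtain a mean integrated squared error (MISE) of order $n^{-1/2}$ when the dating errors follow their limit law with fixed, known scales. In the Gaussian limit model that generates this setting, we deconvolve the flat-prior posteriors of the dates instead. The MISE is never larger, and its order is $n^{-4/7}$. With a suitable kernel and bandwidth, the estimator is asymptotically minimax over Sobolev balls, constant included.

We then treat a finite panel with unknown series-specific coefficients. The breaks shrink at a common known order, the data are geometrically mixing, and the errors are martingale differences. A second estimator has a fully explicit risk bound. It attains the same constant when the optimal bandwidth is large relative to the sampling interval and small relative to the dating error. Under two further scale conditions, this constant is optimal for Gaussian mean shifts.

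JEL: C13, C14, C23. Key words: deconvolution, minimax risk, panel, Pinsker constant, structural break.

## 1 Introduction

Firms, markets and patients rarely respond to a common shock on the same day. The distribution of their response dates describes how the shock spreads. These dates are not observed, and a single series locates its own date only up to an error that does not vanish as the series gets longer.

This paper asks how accurately the density of the dates can be estimated from a panel. The best result we know is due to Carrasco and Peltier (2024), henceforth CP. They date each break by least squares and apply a deconvolution kernel. When the dating errors follow their limit law exactly, with known scale $\omega$, the integrated variance at bandwidth $h$ is of order $\omega^3/(nh^4)$. Their Theorem 1 deduces a MISE of order $n^{-1/2}$. For the actual panel, their Theorems 2 and 4 add remainder terms whose rates are unknown.

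We find that summarizing a series by its least-squares date loses a power of $n$. Our first step therefore keeps the whole posterior of the date under a flat prior. Our second step deconvolves the sum of these posteriors.

We make three contributions. First, in the Gaussian limit model, where the assumptions of CP's Theorem 1 on the dating errors hold exactly, our estimator is at least as good as theirs for every sample size, kernel and bandwidth. Its variance is of order $\omega^2/(nh^3)$, which gives the rate $n^{-4/7}$ (Theorem 1). Second, we obtain the exact asymptotic minimax risk over Sobolev balls in that model, for arbitrary bounded heterogeneous scales (Theorem 2). Third, we treat the finite panel with unknown coefficients and non-Gaussian errors, under Assumptions A1–A4 of Section 6. Our bound has no unquantified remainder (Theorem 3). When the optimal bandwidth satisfies $1\ll h\ll\omega$, we recover the Gaussian constant, and we give conditions under which it cannot be improved (Theorem 4).

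Our work draws on several literatures. Deconvolution kernels come from Carroll and Hall (1988) and Stefanski and Carroll (1990), and their optimal rates from Fan (1991). Our pooling of unequal scales is analogous to that of Delaigle and Meister (2008). Joseph and Wolfson (1993), Fan and Mackey (2017) and Chan (2023) fit change-point priors by likelihood methods. Ibragimov and Has'minskii (1981) study Bayes estimation of a single change-point, which improves on maximum likelihood by a constant factor.

Correcting averaged posteriors by inverting an operator is in the spirit of Dhaene and Weidner (2023) and Beyhum et al. (2026). Densities of other unit-specific parameters are studied by Okui and Yanagi (2020), Lee and Kennedy (2026) and Fathallah (2026). Our optimal kernel and least favorable prior are of the type introduced by Pinsker (1980); see Golubev (1992) for densities. The lower bound uses blocks, as in Golubev and Nussbaum (1990), and the van Trees inequality, as in Gill and Levit (1995).

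Section 2 sets out the models. Sections 3 and 4 study the posterior and define the estimator, and Section 5 gives its risk. Section 6 treats unknown coefficients, and Section 7 concludes. The proofs are in Section 8.

## 2 Model and overview

For $j=1,\dots,n$ and $t=1,\dots,T$, we observe $(y_{jt},x_{jt})$ with
$$
y_{jt}=x_{jt}'\beta_j+x_{jt}'\delta_j\mathbf 1(t>k_j)+\varepsilon_{jt}.\tag{1}
$$
The $k_j$ are i.i.d. with density $f$. Some coordinates of $\delta_j$ may be zero, so partial breaks are included. Put
$$
Q_j=E(x_{jt}x_{jt}'),\qquad \sigma_j^2=E\varepsilon_{jt}^2,\qquad \omega_j=\frac{\sigma_j^2}{\delta_j'Q_j\delta_j},\qquad \Omega=\sum_{j=1}^n\omega_j^{-2}.
$$
Let $W$ be a two-sided Brownian motion, $Z(u)=\exp(W(u)-|u|/2)$, and $\xi=\arg\max Z$. For shrinking breaks, the least-squares dates approximately satisfy (Bai, 1997)
$$
\hat k_j=k_j+\omega_j\xi_j,\tag{2}
$$
where the $\xi_j$ are independent copies of $\xi$, independent of the dates.

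The *limit model* associated with (1) is
$$
dY_j(t)=\mathbf 1(t>k_j)\,dt+\sqrt{\omega_j}\,dB_j(t),\qquad t\in\mathbb R,\quad Y_j(0)=0.\tag{3}
$$
Here the $\omega_j$ are known, and the $B_j$ are independent two-sided Brownian motions, independent of the dates. The likelihood of date $x$ relative to date $0$ is $\Lambda_j(x)=\exp\{(x/2-Y_j(x))/\omega_j\}$. Substituting (3) shows that
$$
u\mapsto \Lambda_j(k_j+\omega_ju)/\Lambda_j(k_j)\ \text{ is a copy of $Z$, independent of }k_j.\tag{4}
$$
Hence (2) holds exactly for $\hat k_j=\arg\max\Lambda_j$, as CP's Theorem 1 requires. Sections 3 to 5 concern (3), and Section 6 concerns (1).

We write $\varphi_g(t)=\int e^{itx}g(x)dx$ and $\varphi_\xi(t)=Ee^{it\xi}$. The symbol $\|\cdot\|$ denotes the Euclidean, $\ell^2$ or $L^2$ norm, $[\cdot]$ is the integer part, and $\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2$. For $s,R>0$, let
$$
\|g\|_s^2=\frac1{2\pi}\int|t|^{2s}|\varphi_g(t)|^2dt,\qquad \mathcal F(s,R)=\{f\text{ a density on }\mathbb R:\ \|f\|_s\le R\}.
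$$

## 3 Posterior distribution of the change-points

Under a flat prior, the posterior density of $k_j$ is $\rho_j=\Lambda_j/\int\Lambda_j$. Define the standardized quantities
$$
A=\int Z(u)du,\qquad \rho=Z/A,\qquad \bar\rho(u)=E\rho(u),\qquad I(t)=\varphi_{\bar\rho}(t).
$$
The function $I$ involves no unknown parameter.

**Lemma 1.**

(i) $E|\varphi_\rho(t)|^2=I(t)\ge\varphi_\xi(t)^2$.

(ii) $E\int\rho^2=E(1/A)=1/6$.

(iii) There is a probability measure $\mu$ on $[1/8,\infty)$ with $\int z^2\mu(dz)=1/6$ such that
$$
\bar\rho(u)=\int\frac z2e^{-z|u|}\mu(dz),\qquad I(t)=\int\frac{z^2}{z^2+t^2}\mu(dz).
$$
Consequently, on $(0,\infty)$, $I(t)$ decreases, $t^2I(t)$ increases to $1/6$, and
$$
1+6t^2\le 1/I(t)\le1+64t^2 .
$$

Deconvolving the $\hat k_j$ amplifies the noise at frequency $t$ by $\varphi_\xi(t)^{-2}$, which grows like $|t|^3$ by CP's Lemma 1. Deconvolving the posteriors amplifies it only by $1/I(t)\sim6t^2$.

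## 4 Estimation of the density of $k_j$

By (4), $E\varphi_{\rho_j}(t)=\varphi_f(t)I(\omega_jt)$. Let $K$ be a kernel with $K,K'\in L^2$, and let $h>0$. We propose
$$
\hat f(x)=\frac1{2\pi}\int e^{-itx}\varphi_K(th)\frac{\sum_j\varphi_{\rho_j}(t)}{J_n(t)}\,dt,\qquad J_n(t)=\sum_{j=1}^nI(\omega_jt),\tag{5}
$$
where the integral is an $L^2$ Fourier transform. The estimator of CP is
$$
\hat f_{CP}(x)=\frac1{2\pi}\int e^{-itx}\varphi_K(th)\frac1n\sum_j\frac{e^{it\hat k_j}}{\varphi_\xi(\omega_jt)}\,dt .
$$

## 5 Rate of convergence and minimax risk

**Theorem 1.** Consider model (3) with $f\in L^2$.

(a) For all $n$, $K$, $h$ and $\omega_1,\dots,\omega_n$, $\ \mathrm{MISE}(\hat f)\le\mathrm{MISE}(\hat f_{CP})$.

(b) Assume that $f''\in L^2$ and that the $\omega_j$ lie in a fixed compact subset of $(0,\infty)$. Let $\int K=1$, $\int xK=0$, $\int x^2|K|<\infty$ and $\mu_2(K)=\int x^2K\neq0$. As $n\to\infty$ and $h\to0$,
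$$
\mathrm{MISE}(\hat f)\sim\frac{h^4}4\mu_2(K)^2\|f''\|^2+\frac{6\|K'\|^2}{\Omega h^3}.
$$
The right-hand side is minimized at $h=\{18\|K'\|^2/(\mu_2(K)^2\|f''\|^2\Omega)\}^{1/7}$, where it is of order $n^{-4/7}$.

This does not conflict with lower bounds for deconvolution, which apply only to estimators based on the $\hat k_j$.

We now show that no further gain is possible. Call an even positive function $J$ *regular* if $J(t)$ is nonincreasing and $t^2J(t)$ is nondecreasing on $(0,\infty)$. Both $J_n$ and $J_*(t)=\Omega/(6t^2)$ are regular. Let $K_s$ be Pinsker's kernel, defined by $\varphi_{K_s}(t)=(1-|t|^s)_+$, and set
$$
r(J)=\min_{h>0}\Big\{R^2h^{2s}+\frac1{2\pi}\int\frac{(1-|ht|^s)_+^2}{J(t)}dt\Big\}.\tag{6}
$$
Denote the minimizer by $h(J)$. For $J=J_*$, direct integration gives the minimizer and the minimum
$$
h_*=\Big\{\frac{6s}{\pi(s+3)(2s+3)R^2\Omega}\Big\}^{\frac1{2s+3}},\qquad r_*=\frac{2s+3}3R^2h_*^{2s}.\tag{7}
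$$

**Theorem 2.** Consider model (3) with fixed $s,R>0$. The $\omega_j>0$ may depend on $n$ and satisfy $\omega_j\le\bar\omega<\infty$. Then, as $n\to\infty$,
$$
\inf_{\tilde f}\sup_{f\in\mathcal F(s,R)}\mathrm{MISE}(\tilde f)\sim r(J_n),
$$
where the infimum is over all estimators based on $Y_1,\dots,Y_n$. Estimator (5) with $K=K_s$ and $h=h(J_n)$ attains this risk. If the $\omega_j$ are also bounded away from zero, then $r(J_n)\sim r_*$.

**Remarks.**

- For $s=2$ and a fixed common scale $\omega$, the minimax risk is asymptotic to
$$
\frac73R^{6/7}\Big(\frac{12\,\omega^2}{35\pi n}\Big)^{4/7}.
$$
- One could also differentiate a smoothed average of the $dY_j$. On an interval of length $T$, this gives an integrated variance $T\omega\|K'\|^2/(nh^3)$. The posterior replaces $T$ by $6\omega$, because it discards observations far from the break.

## 6 The panel with unknown coefficients

### 6.1 Assumptions and estimator

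We return to (1), with $n\to\infty$ and $T=T_n\to\infty$. The dimension of $x_{jt}$ and the positive constants $c,C,\nu,\eta$ do not depend on $j$ or $n$.

**A1.** The series are independent, and $k_j$ is independent of $(x_{jt},\varepsilon_{jt})_t$. The density $f$ is supported in $[\eta T,(1-\eta)T]$ for a known $\eta<1/2$.

**A2.** The process $(x_{jt},\varepsilon_{jt})_t$ is strictly stationary, and $E\|x_{jt}\|^{4+\nu}+E|\varepsilon_{jt}|^{4+\nu}\le C$. Its $\beta$-mixing coefficient at lag $l$ is at most $Ce^{-cl}$.

**A3.** $E(\varepsilon_{jt}\mid x_{jt},x_{j,t-1},\varepsilon_{j,t-1},\dots)=0$ and $E(\varepsilon_{jt}^2\mid x_{jt})=\sigma_j^2\ge c$. The eigenvalues of $Q_j$ are at least $c$.

**A4.** $\|\beta_j\|\le C$ and $c\le m\|\delta_j\|^2\le C$, where $m$ is a known integer sequence with $m/T\to0$ and $m/\log(nT)\to\infty$.

Thus $\omega_j\asymp m$, and $m$ corresponds to $v_T^{-2}$ in CP. The mixing condition, the logarithmic condition and the knowledge of $m$ are additional to their assumptions. On the other hand, their Theorem 2 requires known $\omega_j$ and their Theorem 4 requires equal $\omega_j$. We require neither.

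Plugging estimated coefficients into (5) would create a bias of unknown order. We avoid it by computing a posterior weight from observations outside a window and applying it to a linear statistic inside the window.

The tuning parameters are $h\ge1$, an integer half-width $b$ and an integer trimming level $q$. Fix a series, drop the index $j$, and take an integer $a\in[\eta T/2,(1-\eta/2)T]$. The *window* of $a$ is $\{a-b<t\le a+b\}$. Its two *flanks* consist of the dates
$$
t_u^\pm=a\pm(2b+u),\qquad u=1,\dots,M,\qquad M=[\eta T/4].
$$

**Step 1.** Regress $y_t$ on $x_t$ in each flank, with a generalized inverse if needed. Let $\hat\beta$ and $\hat\sigma^2$ be the coefficient and the mean squared residual on the left. Let $\hat\delta$ be the right coefficient minus the left one. Project these estimates onto the sets $\|\beta\|\le q$, $\ 1/q\le\sigma^2\le q$ and $\|\delta\|\le q/\sqrt m$. Define
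$$
\zeta_t=\frac{x_t'\hat\delta}{\hat\sigma^2}\Big(y_t-x_t'\hat\beta-\frac{x_t'\hat\delta}2\Big),\qquad
\hat A=\sum_{u=1}^M\Big\{\exp\Big(\sum_{l\le u}\zeta_{t_l^-}\Big)+\exp\Big(-\sum_{l\le u}\zeta_{t_l^+}\Big)\Big\}.
$$

**Step 2.** Compute the contrasts
$$
\Delta_l=\frac1l\sum_{l<u\le2l}\big(x_{t_u^+}y_{t_u^+}-x_{t_u^-}y_{t_u^-}\big),\qquad l\in\{q^2m,\,4q^2m,\,16q^2m,\dots\},\quad 2l\le M.
$$
Let $\mathcal E_a$ be the event that all of them have norm at least $1/(q\sqrt m)$. This event screens out values of $a$ far from the break. Set
$$
G_a=\frac{\mathbf 1(\mathcal E_a)\,\hat\delta}{\hat\sigma^2\max(\hat A,m/q)}.
$$
For a sequence $\psi$ that vanishes when $|u|\ge b$, put
$$
V_{ja}(\psi)=G_a'\sum_t\{\psi(t-a-1)-\psi(t-a)\}\,x_t(y_t-x_t'\hat\beta).\tag{8}
$$

**Step 3.** Take $\psi_0(u)=b^{-1}(1-|u|/b)_+$ and $\psi_1(u)=h^{-1}K_s(u/h)(1-|u|/b)_+$. Write $\varphi_1(t)=\sum_u\psi_1(u)e^{itu}$ and $\varphi_U(t)=(1-e^{-it})/(it)$. For $|t|<1/h$, define
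$$
\Psi(t)=\frac{\varphi_{K_s}(th)}{\varphi_1(t)\varphi_U(t)}\sum_{j,a}e^{ita}V_{ja}(\psi_1),\qquad \hat D=\sum_{j,a}V_{ja}(\psi_0).
$$
With $\Pi$ the projection onto the closed unit disc of $\mathbb C$, the estimator is
$$
\check f(x)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{-itx}\,\Pi\big(\Psi(t)/\hat D\big)\,dt,\tag{9}
$$
and $\check f=0$ if $\hat D=0$.

Up to a negligible mixing error, the conditional mean of (8) is $c_j\psi([k_j]-a)$. The factor $c_j$ depends on the error law and on the estimation noise in Step 1. By stationarity, it depends on neither $a$ nor $k_j$, so division by $\hat D$ removes it.

### 6.2 Rate of convergence

Let $\mathcal F_T(s,R)$ consist of the members of $\mathcal F(s,R)$ that satisfy the support condition in A1. The smoothness $s>0$ is fixed, while $R$ may depend on $n$.

**Theorem 3.** Assume A1–A4. There are constants $q_0$ and $C_0$ such that the following holds for each fixed $q\ge q_0$.

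(a) If $h\ge1$, $h/T\to0$ and $b=\lceil C_0(m+h)\rceil$, then
$$
\sup_{f\in\mathcal F_T(s,R)}\mathrm{MISE}(\check f)=O\Big(R^2h^{2s}+\frac1{nh}+\frac{m^2}{nh^3}\Big).
$$

(b) Let $h\to\infty$ and $h/m\to0$. Choose $b$ with $b/m\to0$, $mh^2/b^3\to0$ and $b/\log(nT)\to\infty$, which is always possible. Then
$$
\sup_{f\in\mathcal F_T(s,R)}\mathrm{MISE}(\check f)\le(1+\epsilon_q+o(1))\Big(R^2h^{2s}+\frac{6\|K_s'\|^2}{\Omega h^3}\Big),
$$
where $\epsilon_q\to0$ as $q\to\infty$.

Both bounds are uniform over designs satisfying A1–A4 with the same constants.

For $h\le m$, the variance term is smaller than CP's term $m^3/(nh^4)$ by the factor $h/m$. Their remainders $a_T$ and $b_T$ have no counterpart. The restriction $h\ge1$ reflects the fact that the data depend on $k_j$ only through $[k_j]$.

**Theorem 4.** Assume A1–A4, $h_*\to\infty$ and $h_*/m\to0$, with $h_*$ and $r_*$ given by (7).

(a) Take $h=h_*$, choose $b$ as in Theorem 3(b), and let $q\to\infty$ slowly enough. Then
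$$
\sup_{f\in\mathcal F_T(s,R)}\mathrm{MISE}(\check f)\le(1+o(1))\,r_*.
$$

(b) Put $\ell=R^{-2/(2s+1)}$, and suppose also that $\ell/T\to0$ and $(m+\ell)r_*\to0$. Let $x_{jt}=1$, and let the $\varepsilon_{jt}$ be independent $N(0,\sigma_j^2)$. Then, even if all the $\beta_j,\delta_j,\sigma_j$ are known,
$$
\inf_{\tilde f}\sup_{f\in\mathcal F_T(s,R)}\mathrm{MISE}(\tilde f)\ge(1-o(1))\,r_*.
$$

**Remarks.**

- The finite-panel version of CP's Theorem 1 places the density of $k_j/m$ in a fixed Sobolev ball, so that $R\asymp m^{-s-1/2}$. All the scale conditions of Theorem 4 then reduce to $n=o(m^{2s+3})$. The MISE for this rescaled density is of order $n^{-2s/(2s+3)}$, which is $n^{-4/7}$ for $s=2$.
- If instead the density of the break fraction $k_j/T$ lies in a fixed ball, Theorem 3(a) bounds its MISE by a multiple of
$$
n^{-\frac{2s}{2s+1}}+\Big(\frac{m^2}{nT^2}\Big)^{\frac{2s}{2s+3}}+T^{-2s}.
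$$

## 7 Conclusion

In the limit model, replacing least-squares dates by posteriors improves the rate from $n^{-1/2}$ to $n^{-4/7}$ and yields the exact minimax constant. In the regime of Theorem 4, unknown coefficients and non-Gaussian errors do not increase this constant.

Two questions remain open. Our optimal bandwidth depends on $s$, $R$ and $\Omega$, and we have not studied a data-driven choice. In the finite panel, we obtain the exact constant only when $1\ll h_*\ll m$.

## 8 Proofs

**Proof of Lemma 1.**

*Part (i).* Put $Z^u=Z(u+\cdot)/Z(u)$. By the Cameron–Martin formula, tilting by $Z(u)$ changes the mean of $\log Z(v)$ to $(|u|-|u-v|)/2$. Hence $E\{Z(u)F(Z^u)\}=EF(Z)$. This is the change of measure used by Dieker and Yakir (2014). Since $1/A=Z^u(-u)/\int Z^u$, for bounded or nonnegative $F$ we obtain
$$
E\int\rho(u)F(Z^u)\,du=\int E\{\rho(-u)F(Z)\}\,du=EF(Z).\tag{10}
$$
For $F(Z)=\varphi_\rho(t)$ and for $F(Z)=e^{it\xi}$, we have $F(Z^u)=e^{-itu}F(Z)$. Thus (10) gives
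$$
E|\varphi_\rho(t)|^2=I(t),\qquad E\{e^{it\xi}\overline{\varphi_\rho(t)}\}=\varphi_\xi(t).
$$
The Cauchy–Schwarz inequality proves (i).

*Part (ii).* Taking $F=1/A$ in (10) gives $E\int\rho^2=E(1/A)$. By Dufresne (1990), $\int_0^\infty Z$ has the law of $2/e_1$, with $e_1$ standard exponential. For two independent copies, $e_1/(e_1+e_2)$ is uniform and independent of $e_1+e_2$. Therefore
$$
E\frac1A=\frac12E\frac{e_1e_2}{e_1+e_2}=\frac12\cdot2\cdot\frac16=\frac16 .
$$

*Part (iii).* For $u\ge0$, write $A=A_-+\int_0^uZ+Z(u)A_+$. The variables $A_\pm$ are independent copies of $2/e_1$, independent of $Z$ on $[0,u]$. Put $v(y)=e^{y/2}E\exp(-e^yA_+)$. The identity $1/A=\int e^y\exp(-e^yA)dy$ gives $\|v\|^2=1/6$.

The density of $W(t)-t/2$ on $[0,u]$ with respect to Wiener measure is $e^{-W(u)/2-u/8}$. Combining this with the same identity yields
$$
\bar\rho(u)=e^{-u/8}\int v(y)\,E\Big\{\exp\Big(-\int_0^ue^{y+W(t)}dt\Big)v(y+W(u))\Big\}dy=e^{-u/8}\langle v,e^{-u\mathcal H}v\rangle .
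$$
The last step is the Feynman–Kac formula for the nonnegative self-adjoint operator $\mathcal H=-\frac12\partial_y^2+e^y$ (Simon, 1979; see Matsumoto and Yor, 2005, for its use with exponential functionals). The spectral theorem now gives the stated mixture for $u\ge0$. Since $\bar\rho$ is an even density, the formula holds for all $u$ and $\mu$ has mass one.

By monotone convergence, $\frac12\int z^2\mu(dz)=\lim_{u\downarrow0}\{\bar\rho(0)-\bar\rho(u)\}/u$. Let $A_0=A_-+A_+$. Because $E\{(1-Z(u))/A_0\}=0$,
$$
\bar\rho(0)-\bar\rho(u)=E\,\frac{(Z(u)-1)\int_0^uZ+(Z(u)-1)^2A_+}{AA_0}.
$$
We have $A\ge\min(1,Z(u))A_0$, and $1/A_0$ has all moments. The first term is therefore $O(u^{3/2})$. By uniform integrability, the second term divided by $u$ tends to $E(A_+/A_0^2)=\frac12E(1/A_0)=1/12$. Thus $\int z^2\mu(dz)=1/6$. The two bounds on $1/I$ follow from Jensen's inequality and from $z\ge1/8$. ∎

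**Proof of Theorem 1.** Write $I_j=I(\omega_jt)$. By (4) and Lemma 1, $\varphi_{\rho_j}(t)$ has mean $\varphi_f(t)I_j$ and second absolute moment $I_j$.

*Bias.* Both estimators have integrated squared bias $(2\pi)^{-1}\int|1-\varphi_K(th)|^2|\varphi_f(t)|^2dt$. In case (b), dominated convergence shows that this is asymptotic to $h^4\mu_2(K)^2\|f''\|^2/4$.

*Variance.* The integrated variances of $\hat f$ and $\hat f_{CP}$ equal $(2\pi)^{-1}\int|\varphi_K(th)|^2v(t)dt$ with, respectively,
$$
v=\frac1{J_n}-|\varphi_f|^2\frac{\sum_jI_j^2}{J_n^2},\qquad v=\frac1{n^2}\sum_j\frac1{\varphi_\xi(\omega_jt)^2}-\frac{|\varphi_f|^2}n .\tag{11}
$$
By Cauchy–Schwarz, $1/J_n\le n^{-2}\sum_jI_j^{-1}$ and $\sum_jI_j^2\ge J_n^2/n$. Lemma 1(i) then proves (a).

In case (b), the $I_j$ are of the same order uniformly in $t$, so the negative term in (11) contributes $O(1/n)$. By Lemma 1(iii), $\Omega h^2/J_n(t/h)$ tends to $6t^2$ and is bounded by $C(1+t^2)$. Dominated convergence gives the stated variance. ∎

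The lower bounds use the following lemma. Suppose that the $n$ series are independent and that series $j$ has density $p_{j,x}$ given $k_j=x$. Write $p_j(g)=\int g(x)p_{j,x}dx$, and $p_j(B)=p_j(\mathbf 1_B)$ for a set $B$.

**Lemma 2.** Let $J$ be regular, $h=h(J)$ and $r=r(J)$. Here $J$, $R$ and a length $L$ may depend on $n$, with $Lr\to0$ and $R^2L^{2s+1}\to\infty$. Suppose that for each $\gamma\in(0,1/4)$ and each nonzero $\Phi\in C_c^\infty(\mathbb R)$, the functions $g=h^{-1/2}\Phi'((\cdot-x_0)/h)$ satisfy
$$
\sum_j\int\frac{p_j(g)^2}{p_j([0,L])}\le\frac{1+o(1)}{2\pi}\int|\varphi_g|^2J,\tag{12}
$$
uniformly in $x_0\in[\gamma L,(1-\gamma)L]$. Then the minimax MISE over the members of $\mathcal F(s,R)$ supported in $[-L,2L]$ is at least $(1-o(1))r$.

**Proof of Lemma 2.** The objective in (6) is convex in $h^s$. Its first-order condition gives
$$
R^2=\frac1\pi\int_0^{1/h}\frac{t^{2s}\{(ht)^{-s}-1\}}{J(t)}dt,\qquad r=\frac1\pi\int_0^{1/h}\frac{1-(ht)^s}{J(t)}dt.\tag{13}
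$$
On $(0,1]$, the function $v\mapsto J(1/h)/J(v/h)$ is monotone and lies between $v^2$ and $1$. Hence
$$
r\asymp R^2h^{2s}\asymp\frac1{hJ(1/h)},\tag{14}
$$
and the hypotheses imply $h/L\to0$. For the same reason, Riemann sums of mesh $1/(Nh)$ for the integrands in (13) on $[\gamma/h,1/h]$ have relative error tending to zero as $N\to\infty$, uniformly in $n$.

*Perturbations.* Fix $\gamma$ and a large integer $N$. Below, $O(\cdot)$ may depend on both, while $C$ depends only on $s$. Let $f_0=L^{-1}\phi(\cdot/L)$, where $\phi$ is a smooth density supported in $[-1,2]$ with $\phi\ge1-\gamma$ on $[0,1]$. Then $\|f_0\|_s=o(R)$.

Put $d=\pi Nh$ and $n_B=[(1-2\gamma)L/d]$. Place $n_B$ disjoint intervals $(x_l,x_l+d)$ in $[\gamma L,(1-\gamma)L]$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi>1-\gamma$. For integers $\gamma N\le\alpha<N$, let $t_\alpha=\pi\alpha/d$. Define the following functions on interval $l$, and set them to zero elsewhere:
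$$
e_{l\alpha}(x)=\sqrt{\tfrac2d}\cos\{t_\alpha(x-x_l)\},\qquad
g_{l\alpha}(x)=\sqrt{\tfrac2d}\,\Big(\chi\Big(\frac{x-x_l}d\Big)\frac{\sin\{t_\alpha(x-x_l)\}}{t_\alpha}\Big)'.
$$
The $e_{l\alpha}$ are orthonormal, and the $g_{l\alpha}$ integrate to zero. For $N$ large,
$$
\langle g_{l\alpha},e_{l\alpha}\rangle\ge1-\gamma,\qquad \frac1{2\pi}\int|\varphi_{g_{l\alpha}}(t)|^2\max\Big\{\Big|\frac t{t_\alpha}\Big|^{2s},\frac{t_\alpha^2}{t^2}\Big\}dt\le1+\gamma.\tag{15}
$$
The inner product equals $\int2\chi(u)\sin^2(\pi\alpha u)du$, which tends to $\int\chi$ as $\alpha\to\infty$. For the second bound, rescale to $d=1$. Then
$$
|\varphi_{g_{l\alpha}}(t)|^2=\tfrac12(t/t_\alpha)^2|\varphi_\chi(t+t_\alpha)-\varphi_\chi(t-t_\alpha)|^2 .
$$
Since $\varphi_\chi$ decreases rapidly, the integral in (15) tends to $\int\chi^2\le1$.

*Prior.* Let $f_\theta=f_0+\sum\theta_{l\alpha}g_{l\alpha}$, where
$$
\theta_{l\alpha}=\tau_\alpha\vartheta_{l\alpha},\qquad\tau_\alpha^2=\frac{(ht_\alpha)^{-s}-1}{LJ(t_\alpha)}.
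$$
The $\vartheta_{l\alpha}$ are i.i.d. with a smooth, even, compactly supported density of variance at most $1$ and Fisher information at most $1+\gamma$. By (14), $\tau_\alpha^2=O(hr/L)$. Therefore
$$
\|f_\theta-f_0\|_\infty^2=O(r/L)=o(L^{-2}),\qquad\|f_\theta-f_0\|^2=O(r).
$$
For large $n$, every $f_\theta$ is a density and is at least $(1-2\gamma)/L$ on $[0,L]$.

By (13) and (15), for $N$ large,
$$
E\|f_\theta-f_0\|_s^2\le(1+\gamma)n_B\sum_\alpha\tau_\alpha^2t_\alpha^{2s}\le(1-\gamma)R^2 .
$$
Disjointness of the intervals gives $\|\sum\theta_{l\alpha}g_{l\alpha}\|_s^2=O(h^{-2s})\sum\theta_{l\alpha}^2$ for integer $s\ge0$. Hölder's inequality extends this to all $s>0$. So $\|f_\theta-f_0\|_s^2$ is a quadratic form in $O(L/h)$ independent, bounded, centered variables, with operator norm $O(R^2h/L)$. Its variance is $O(R^4h/L)=o(R^4)$. Hence $f_\theta\in\mathcal F(s,R)$ with probability tending to one.

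Project any estimator onto a ball of squared radius $O(r)$ containing all the $f_\theta$. This does not increase its loss, and it bounds the loss by $O(r)$. The minimax risk is therefore at least the Bayes risk minus $o(r)$.

*Bayes risk.* Regularity gives $J(t)\le J(t_\alpha)\max(1,t_\alpha^2/t^2)$. By (12) and (15), the Fisher information for $\theta_{l\alpha}$ satisfies, for large $n$,
$$
\sum_j\int\frac{p_j(g_{l\alpha})^2}{p_j(f_\theta)}\le(1+C\gamma)LJ(t_\alpha).
$$
The van Trees inequality bounds the Bayes risk for an affine function of a parameter from below by its squared slope, divided by the sum of the mean Fisher information and the prior information (Gill and Levit, 1995). It applies because each $p_j(f_\theta)$ is affine in $\theta$ with bounded score. Conditioning on the other coordinates, we get
$$
E\langle\tilde f-f_\theta,e_{l\alpha}\rangle^2\ge\frac{1-C\gamma}{LJ(t_\alpha)+\tau_\alpha^{-2}}=(1-C\gamma)\frac{1-(ht_\alpha)^s}{LJ(t_\alpha)}.
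$$
Sum over $l$ and $\alpha$ using Bessel's inequality. Frequencies below $\gamma/h$ contribute at most $C\gamma r$ to the second integral in (13). The Bayes risk is thus at least $(1-C\gamma)r$ for large $N$ and $n$. Let $\gamma\to0$. ∎

**Proof of Theorem 2.** Since $|1-\varphi_{K_s}(th)|\le|th|^s$, the squared bias is at most $R^2h^{2s}$. Together with (11), this gives the upper bound $r(J_n)$.

For the lower bound, apply Lemma 2 with $J=J_n$ and $L=\log^2n$. Lemma 1 gives $r(J_n)=O(n^{-2s/(2s+3)})$, so only (12) remains to be checked. By (4),
$$
\int\frac{p_j(g)^2}{p_j(\mathbb R)}=\iint g(x)g(y)\frac1{\omega_j}\bar\rho\Big(\frac{y-x}{\omega_j}\Big)dx\,dy=\frac1{2\pi}\int|\varphi_g(t)|^2I(\omega_jt)dt .
$$
Let $B$ be the support of $g$, which lies in $[\gamma L/2,(1-\gamma/2)L]$ for large $n$. Since $|p_j(g)|\le\|g\|_\infty p_j(B)$,
$$
\frac{p_j(g)^2}{p_j([0,L])}-\frac{p_j(g)^2}{p_j(\mathbb R)}\le\|g\|_\infty^2\,p_j(B)\int_{[0,L]^c}\rho_j .
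$$
By Lemma 1(iii), $\int_{|u|>v}\bar\rho\le e^{-v/8}$. The right-hand side therefore integrates to $O(e^{-\gamma L/(16\bar\omega)})=o(1/n)$. On the other hand, $\int|\varphi_g|^2J_n\ge cJ_n(1/h)\to\infty$ by (14). This proves (12).

Finally, $J_n\le J_*$ implies $r(J_n)\ge r_*$. If the $\omega_j$ are bounded away from zero, evaluate (6) at $h_*$ and use the variance limit in the proof of Theorem 1. This gives $r(J_n)\le(1+o(1))r_*$. ∎

We turn to the finite panel. Write $P_k$ and $E_k$ for conditioning on $[k_j]=k$. Constants denoted $C_q$ may depend on $q$, and $\epsilon_q$ denotes any quantity that tends to zero as $q\to\infty$. By construction,
$$
\|G_a\|\le q^3m^{-3/2}\mathbf 1(\mathcal E_a).\tag{16}
$$
The entries of $x_ty_t$, $x_tx_t'$, $x_t\varepsilon_t$ and $\varepsilon_t^2$ are bounded in $L^{2+\nu/2}$. By A2 and the covariance inequality of Davydov (1968), their covariances decay geometrically. So for each such entry $X_t$ and any deterministic weights $w_t$,
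$$
\mathrm{Var}_k\Big(\sum_tw_tX_t\Big)\le C\sum_tw_t^2.\tag{17}
$$
For a fixed constant $C_1$, put
$$
H_a=\sigma(G_a'QG_a)^{1/2}+C_1\|G_a\|\big(\|\hat\beta-\beta\|+\|\delta\|\big).
$$

**Lemma 3.** Assume A1–A4 and $b/T\to0$. Fix $q\ge q_0$, with $q_0$ large enough.

(i) For large $n$, $\ P_k(\mathcal E_a)\le C_q\{1+|a-k|/(m+b)\}^{-3}$.

(ii) The number $c_j=E_k(G_a)'Q_j\delta_j$ is the same for all $a,k$ with $|a-k|<b$. Moreover, $\liminf_n\min_j6\omega_j^2c_j\ge1-\epsilon_q$.

(iii) If $b/m\to0$, then $\limsup_n\max_{j,k}6\omega_j^2\sum_aE_kH_a^2\le1$.

**Proof of Lemma 3.**

*Part (i).* We may assume $|a-k|>\max(4b,64q^2m)$. Let $l$ be the largest scale in Step 2 with $32l\le\min(M,|a-k|/2)$. Then $l\ge c|a-k|$.

The six blocks that define $\Delta_l,\Delta_{4l},\Delta_{16l}$ lie in the same regime, so these contrasts have mean zero. The blocks are at least $2l$ apart. Their joint law is thus within $Ce^{-cl}$, in total variation, of the product of their laws. Chebyshev's inequality and (17) give $P_k(\mathcal E_a)\le(Cq^2m/l)^3+Ce^{-cl}$, which proves (i).

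*A weak limit.* To prove the uniform statements (ii) and (iii), it suffices to consider arbitrary sequences of designs, indices $j$ and dates $k$. Suppose either that $a=k$, in which case we set $u=0$, or that $b/m\to0$ and $(a-k)/\omega\to u$.

Each flank then contains $O(m)$ observations from the wrong regime. By (17), the errors of $\hat\beta$ and $\hat\delta$ are $O_p(M^{-1/2}+m^{1/2}/M)=o_p(m^{-1/2})$, and $\hat\sigma^2-\sigma^2=o_p(1)$. For $q\ge q_0$, the projections in Step 1 are inactive with probability tending to one. Over $O(m)$ dates, the partial sums of $\zeta_t$ therefore differ uniformly by $o_p(1)$ from those of
$$
\frac{\delta'x_t\varepsilon_t}{\sigma^2}\pm\frac{(\delta'x_t)^2}{2\sigma^2},
$$
with the plus sign for $t>k$.

The first terms are martingale differences of variance $1/\omega$. Their maximum tends to zero in $L^2$ by A2. By truncation and the covariance inequality, their sum of squares over $[\omega v]$ dates tends to $v$ in probability. These are the conditions of the martingale invariance principle (McLeish, 1974). The sums of $(\delta'x_t)^2/(2\sigma^2)$ over $[\omega v]$ dates tend to $v/2$, locally uniformly by monotonicity.

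If $a=k$, apply these facts to the two flanks joined in time order. In the other case, the omitted stretch has length $o(m)$ and does not affect the limit. Let $\hat A_U$ denote the first $[U\omega]$ terms of the sum defining $\hat A$. The continuous mapping theorem gives
$$
\hat A_U/\omega\ \Rightarrow\ \frac1{Z(u)}\int_{u-U}^{u+U}Z(v)dv.\tag{18}
$$

*Part (ii).* If $|a-k|<b$, the left flank precedes the break and the right flank follows it. By stationarity, their joint law does not depend on $(a,k)$. This proves the first claim, and we may take $a=k$.

Fix a small $\epsilon>0$, and apply Doob's and Chebyshev's inequalities on dyadic ranges. With probability at least $1-C_\epsilon/U$, the following holds on both flanks for every integer $v\in[U\omega,M]$, with sums taken over the $v$ dates closest to $a$:

- $\|\sum x_t\varepsilon_t\|\le\epsilon v/\sqrt m$;
- the eigenvalues of $\sum x_tx_t'$ lie in $[cv,Cv]$.

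The $v$th exponent in $\hat A$ on either flank equals
$$
\hat\sigma^{-2}\Big\{\pm\hat\delta'\sum x_t\varepsilon_t+\hat\delta'\Big(\sum x_tx_t'\Big)\big(e-\hat\delta/2\big)\Big\},
$$
where $e=o_p(m^{-1/2})$ is an estimation error that does not depend on $v$. With probability at least $1-C_\epsilon/U-o(1)$, all these exponents are thus at most $-cv/m$, and then $(\hat A-\hat A_U)/\omega\le Ce^{-cU}$. Together with (18), this yields $\hat A/\omega\Rightarrow A$.

Next, $E_k\Delta_l=Q\delta$ has norm at least $c/\sqrt m$. For $q\ge q_0$, this gives $P_k(\mathcal E_a^c)\le C\sum_lm/l\le C/q^2$. Now
$$
\omega^2G_a'Q\delta=\mathbf 1(\mathcal E_a)\cdot\frac{\omega\hat\delta'Q\delta}{\hat\sigma^2}\cdot\frac{\omega}{\max(\hat A,m/q)}.
$$
The middle factor is bounded and tends to one in probability. The last factor is at most $Cq$. Hence
$$
\liminf\omega^2c_j\ge E\frac1{\max(A,C/q)}-\frac Cq .
$$
By Lemma 1(ii), the right-hand side tends to $1/6$ as $q\to\infty$.

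*Part (iii).* Put $F_n(u)=\omega^3E_kH_a^2$ at $a=k+[\omega u]$, and $F_n(u)=0$ if this $a$ is out of range. Then $\int F_n=\omega^2\sum_aE_kH_a^2$. By (16) and part (i), $F_n(u)\le C_q(1+|u|)^{-3}$.

For fixed $u$, the variable $\omega^3H_a^2$ is bounded and is at most $\{\omega/\max(\hat A_U,m/q)\}^2+o_p(1)$. Applying (18) and then letting $U\to\infty$ gives $\limsup F_n(u)\le E\rho(u)^2$. The reverse Fatou lemma and Lemma 1(ii) complete the proof. ∎

**Proof of Theorem 3.** In both cases, $b/T\to0$ and $b/\log(nT)\to\infty$. Let $\varrho$ denote any quantity that is uniformly $O((nT)^{-p})$ for every $p$.

*Moments of $V_{ja}$.* Let $\psi\in\{\psi_0,\psi_1\}$, write $\nabla\psi$ for its sequence of first differences, and put $w_t=\psi(t-a-1)-\psi(t-a)$. Then $\sum_tw_t=0$ and $\sum_{t>k}w_t=\psi(k-a)$. Hence
$$
V_{ja}(\psi)=G_a'Q\delta\,\psi(k-a)+G_a'\sum_tw_t\Big\{x_t\varepsilon_t+(x_tx_t'-Q)\big(\beta-\hat\beta+\delta\mathbf 1(t>k)\big)\Big\}.\tag{19}
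$$
The window is at least $b$ dates from each flank. Making it independent of the pair of flanks therefore changes the joint law by at most $Ce^{-cb}$ in total variation. Also, $|V_{ja}|$ is bounded by a function of the window whose $L^{2+\nu/2}$ norm is $O(T)$. By Hölder's inequality, this replacement changes the first two moments of $V_{ja}$ by $\varrho$.

Under independence, the second term of (19) has mean zero given the flanks. By A3, $\sum w_tx_t\varepsilon_t$ has covariance $\sigma^2Q\|\nabla\psi\|^2$. By (17) and Minkowski's inequality, the conditional $L^2$ norm of the second term is at most $H_a\|\nabla\psi\|$, for $C_1$ large enough. Using (16) and Lemma 3(ii), we obtain
$$
E_kV_{ja}(\psi)=c_j\psi(k-a)+\varrho,\tag{20}
$$
$$
E_kV_{ja}(\psi)^2\le C_qm^{-4}\psi(k-a)^2+\|\nabla\psi\|^2E_kH_a^2+\varrho.\tag{21}
$$
Moreover, $E_kH_a^2\le C_qm^{-3}P_k(\mathcal E_a)$.

*Denominator.* Put $D=\sum_jc_j$. By Lemma 3(ii),
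$$
D\ge(1-\epsilon_q-o(1))\,\Omega/6\ge cn/m^2.\tag{22}
$$
Since $\sum_u\psi_0(u)=1$, equation (20) gives $E\hat D=D+\varrho$. Since $\|\nabla\psi_0\|^2=2b^{-3}$, Minkowski's inequality, (21) and Lemma 3(i) give
$$
\Big\{E_k\Big(\sum_aV_{ja}(\psi_0)\Big)^2\Big\}^{1/2}\le C_q\big\{m^{-2}+(mb)^{-3/2}(m+b)\big\}.
$$
By independence across series,
$$
E(\hat D/D-1)^2\le\frac{C_q}n\Big(1+\frac{m^3}{b^3}\Big).\tag{23}
$$
Let $f^\circ$ have Fourier transform $\Psi/D$ on $|t|<1/h$ and zero elsewhere. Fix $\gamma\in(0,1/2)$. If $|\hat D/D-1|\le\gamma$, then $|\varphi_f|\le1$ implies
$$
|\Pi(\Psi/\hat D)-\varphi_f|\le\frac{|\Psi/D-\varphi_f|+|\hat D/D-1|}{1-\gamma}.
$$
Otherwise, the left-hand side is at most $2\le2|\hat D/D-1|/\gamma$. Parseval's identity and (23) yield
$$
\mathrm{MISE}(\check f)\le(1+C\gamma)E\|f^\circ-f\|^2+\frac{C_q}{\gamma^2nh}\Big(1+\frac{m^3}{b^3}\Big).\tag{24}
$$
The last term is $O(1/(nh))$ in case (a) and $o(m^2/(nh^3))$ in case (b).

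*The weights $\psi_1$.* Since $h\ge1$, the numbers $h^{-1}K_s(u/h)$ are the Fourier coefficients of $\varphi_{K_s}(h\,\cdot)$ on $[-\pi,\pi]$. Parseval's identity gives
$$
\|\psi_1\|^2\le C/h,\qquad\|\nabla\psi_1\|\le h^{-3/2}\big(\|K_s'\|+Ch/b\big).\tag{25}
$$
The function $\varphi_1$ is the corresponding Fejér mean. Hence $\varphi_1(t)\ge E\varphi_{K_s}(ht+h\Theta)$, where $\Theta$ has the symmetric Fejér density and $P(|\Theta|>z)\le C/(bz)$. Furthermore,
$$
\liminf_{z\to0}\ \inf_{|v|<1}\frac{\varphi_{K_s}(v+z)+\varphi_{K_s}(v-z)}{2\varphi_{K_s}(v)}\ge1 .
$$
On compact subsets of $(-1,1)$, this follows from continuity. Near $\pm1$, it holds because $\varphi_{K_s}(v)=(1+o(1))s(1-|v|)_+$ and $(1-|v|)_+$ is convex there. Define
$$
\lambda=\sup_{|t|<1/h}\frac{\varphi_{K_s}(th)}{|\varphi_1(t)\varphi_U(t)|}.
$$
It follows that $\lambda$ is bounded in case (a), provided $C_0$ is large. In case (b), $b/h\to\infty$ and $h\to\infty$, so $\lambda\le1+o(1)$.

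*Bias.* By (20),
$$
E\Psi(t)/D=\varphi_{K_s}(th)\,Ee^{it[k_j]}/\varphi_U(t)+\varrho .
$$
The function $x\mapsto\int_x^{x+1}f$ has the integrable Fourier transform $\varphi_f\varphi_U$. Poisson summation therefore gives, for almost every $t$,
$$
Ee^{it[k_j]}=\sum_{l\in\mathbb Z}(\varphi_f\varphi_U)(t+2\pi l).
$$
We have $\sum_l|\varphi_U(t+2\pi l)|^2=1$. By Cauchy–Schwarz, the sum over $l\ne0$ has squared $L^2[-\pi,\pi]$ norm at most $\int_{|t|>\pi}|\varphi_f|^2\le CR^2$. Hence
$$
\|Ef^\circ-f\|\le Rh^s+CR+\varrho.\tag{26}
$$

*Variance.* Parseval's identity on $[-\pi,\pi]$, independence across series, and (21), (22) and (25) give
$$
E\|f^\circ-Ef^\circ\|^2\le\frac{\lambda^2}{D^2}\sum_{j,a}EV_{ja}(\psi_1)^2\le\frac{C_q}{nh}+\frac{\lambda^2\|\nabla\psi_1\|^2}{D^2}\sum_j\max_k\sum_aE_kH_a^2 .
$$
In case (a), Lemma 3(i) bounds the last term by
$$
\frac{C_qm(m+b)}{nh^3}\le C_q\Big(\frac{m^2}{nh^3}+\frac1{nh}\Big).
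$$
In case (b), Lemma 3(iii), (22) and (25) bound it by $(1+\epsilon_q+o(1))\,6\|K_s'\|^2/(\Omega h^3)$, and $1/(nh)$ is of smaller order. Combining these bounds with (24) and (26), and letting $\gamma\to0$ in case (b), proves the theorem. ∎

**Proof of Theorem 4.** Part (a) follows from Theorem 3(b), equation (7) and a diagonal choice of $q$.

For part (b), move the time origin to $[T/2]$. Choose $L$ with $L/(m+\ell)\to\infty$, $L/T\to0$ and $Lr_*\to0$. Densities supported in $[-L,2L]$ then satisfy A1, and $R^2L^{2s+1}\to\infty$. By Lemma 2, it suffices to check (12) for $J=J_*$ and $h=h_*$.

Fix $j$ and drop this index. Let $\Gamma=h^{1/2}\Phi((\cdot-x_0)/h)$, so that $g=\Gamma'$. Choose integers $a<a'$ with $a'-a=O(h)$ and $\operatorname{supp}\Gamma\subset(a,a')$. Let $Z_k$ be the likelihood ratio of date $k$ to date $a$. Under date $a$, the $Z_k$ have the joint law of the $Z((k-a)/\omega)$. Summation by parts gives
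$$
\int\frac{p_j(g)^2}{p_j([0,L])}=E\frac{X^2}{\Sigma},\qquad X=\sum_{a<k\le a'}\Gamma(k)(Z_k-Z_{k-1}),\qquad\Sigma=\int_0^LZ_{[x]}dx .
$$
Since $h/\omega\to0$, the martingale increments $Z_k-Z_{k-1}$ in this range have variance $(1+o(1))/\omega$ and fourth moment $O(\omega^{-2})$. Since $h\to\infty$, we have $\sum_k\Gamma(k)^2\sim\|\Gamma\|^2$. Thus $EX^2\sim\|\Gamma\|^2/\omega$, and Burkholder's inequality gives $EX^4\le C(EX^2)^2$. Also, $1/Z_{a'}\to1$ in $L^2$. By Cauchy–Schwarz,
$$
E\{X^2\max(1,1/Z_{a'})\}\sim\|\Gamma\|^2/\omega.\tag{27}
$$
Fix $U\ge1$. Since $L/\omega\to\infty$, for large $n$ we have
$$
\Sigma\ge\min(1,Z_{a'})\,\Sigma_U,\qquad\Sigma_U=\sum_{1\le u\le U\omega}\big(Z_{a-u}+Z_{a'+u}/Z_{a'}\big).
$$
The variable $\Sigma_U$ is independent of $(X,Z_{a'})$. In law, $\Sigma_U/\omega$ is a Riemann sum for $\int_{-U}^UZ$. Its reciprocal is dominated by the integrable variable $C/\min_{[0,1]}Z$. Therefore $\omega E(1/\Sigma_U)\to E(1/\int_{-U}^UZ)$, and this limit decreases to $1/6$ as $U\to\infty$.

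Combining this with (27) gives, uniformly in $j$ and $x_0$,
$$
\int\frac{p_j(g)^2}{p_j([0,L])}\le(1+o(1))\frac{\|\Gamma\|^2}{6\omega_j^2}=\frac{1+o(1)}{2\pi}\int\frac{|\varphi_g(t)|^2}{6\omega_j^2t^2}dt .
$$
Summing over $j$ proves (12). ∎
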